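\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oq}{\overline{q}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title[Sharp continuity bounds for large closed networks]{Sharp Continuity
Bounds for Large Closed Queueing Networks with a Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with a closed network of $N$ units, formed by a state
dependent hub and $k$ exponential satellite stations, exactly one of which is
a bottleneck. The service distribution of the hub has the lack-of-memory
property up to an error $\epsilon\le1/4$. As $N\to\infty$, the queue at time
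$t$ in a non-bottleneck station with routing probability $p_j$ and load
$\rho_j$ is described by the root $\varphi_j$ of a $GI/M/1$ equation. Abramov
bounded $|\varphi_j-\rho_j|$ by a quantity of order $\epsilon/p_j$. We prove a
bound of order $\epsilon p_j(1-\rho_j)$ and find the best possible coefficient
of $\epsilon$ as $\epsilon\to0$. For nonlattice service distributions we also
prove that the limiting joint distribution of any set $J$ of non-bottleneck
queues is within $C\epsilon\sum_{j\in J}p_j$, in total variation, of a product
of geometric distributions. The constant $C$ does not depend on the number of
stations, the routing probabilities, the loads or the time.
\end{abstract}
\maketitle

\section{Introduction}\label{Introduction}

The subject of this paper is the error made when the service times at the
central node of a large closed queueing network are treated as exponential,
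although they are only nearly memoryless. We ask \textit{how large this error
can be at one station, and how it accumulates over many stations}.

The network is the client/server model of Abramov \cite{A09}. It has a hub, $k$
single-server satellite stations and $N$ units. At time $0$ all units are in
the hub and a service begins there. The hub serves one unit at a time. If it
holds $K$ units when its $n$th service begins, that service lasts $\zeta_n/K$.
Here $\zeta_1,\zeta_2,\ldots$ are independent copies of a positive random
variable $\zeta$ with distribution function $G$. We choose the unit of time so
that $\E\zeta=1$, which means $\lambda=1$ in the notation of \cite{A09}. On
leaving the hub a unit goes to station $j$ with probability $p_j>0$, receives
an exponential service of rate $N\mu_j$ and comes back. All these random
choices are independent. We assume throughout that
\[
\mu_j>p_j\quad(j<k),\qquad 0<\mu_k<p_k,
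\]
so station $k$ is the only bottleneck.

Large closed networks of this kind were studied by Whitt \cite{W84}, by Kogan
and Liptser \cite{KL} in the Markovian case, and by Abramov \cite{A00,A09} in
non-Markovian cases. For product-form networks, Anselmi, D'Auria and Walton
\cite{ADW} proved that the stationary non-bottleneck queues become independent
as $N\to\infty$. For a general $G$ there is no such product form, since all
stations draw on one non-Poisson stream.

Write $\oG=1-G$ and $G_y(x)=\Prob\{\zeta\le x+y\mid\zeta>y\}$. Following
\cite{A09}, we require that $|G(x)-G_y(x)|\le\epsilon$, that is,
\begin{equation}\label{mem}
|\oG(x+y)-\oG(x)\oG(y)|\le\epsilon\,\oG(y),\qquad x,y\ge0.
\end{equation}
Let $\mathcal{C}_\epsilon$ be the class of distributions on $(0,\infty)$ with
mean $1$ that satisfy \eqref{mem}. A distribution is called NBU if the
difference inside the modulus is always nonpositive, and NWU if it is always
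nonnegative.

The continuity theory of queues starts with Kennedy \cite{K72} and Whitt
\cite{W74}. For quantitative comparison of a single $GI/M/1$ queue with an
$M/M/1$ queue, see Bouallouche and A\"{\i}ssani \cite{BA}. The closest results
to ours are Theorems 4.1 and 4.2 of \cite{A09}. They compare the ratio
$\varphi_j$ of the limiting geometric tail at station $j<k$ with the load
$\rho_j$ of that station; both are defined in Section \ref{Limit}. For small
$\epsilon$, under the additional assumption $\E\zeta^2>2$, the bound given
there is
\begin{equation}\label{old}
|\varphi_j-\rho_j|\le\frac{2\epsilon}{p_j}(1-\ell_j),
\end{equation}
where $\ell_j<\rho_j$ is the least root of $z=\e^{-(1-z)/\rho_j}$. The factor
$2$ is dropped for NBU and NWU distributions. These estimates rest on
\cite{A08}. In \cite{A09} they are intersected with the two-moment bounds of
Rolski \cite{R72}, and the same can be done with ours.

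We improve \eqref{old} in two directions, for $\epsilon\le1/4$ and without the
assumption on $\E\zeta^2$. First, we prove that
\[
|\varphi_j-\rho_j|\le(c_j+C\epsilon)\,\epsilon\,p_j(1-\rho_j)
\]
with an explicit coefficient $c_j\in(1,3/2)$, and that $c_j$ is the best
possible for every value of the parameters. The routing probability thus moves
from the denominator to the numerator, and the leading term is less than
$\frac34p_j^2$ times the right-hand side of \eqref{old}. Second, we pass from
one station to the joint distribution of an arbitrary set $J$ of non-bottleneck
stations. For nonlattice $G$ this distribution has a limit as $N\to\infty$ at
each fixed time. We show that the limit is within $C\epsilon\sum_{j\in J}p_j$
of product form in total variation. Hence the total error is at most
$C\epsilon$, however many stations there are and however close their loads are
to $1$. The constants $C$ are absolute; we do not compute them.

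Both results use a comparison of $G$ with its equilibrium distribution. This is
a known device in exponential approximation; see Pek\"oz and R\"ollin \cite{PR}
and, for queues, Gaunt and Walton \cite{GW}. We also use the usual telescoping
series for a perturbed Markov kernel and the Poisson identity of Chen
\cite{Chen}. The two main additional steps are an extremal inequality for
almost additive functions and a chi-square estimate for one station with a
prescribed input. Standard facts on renewal processes, random walks and the
$GI/M/1$ queue can be found in \cite{As}.

Section \ref{Limit} identifies the joint limiting distribution. Section
\ref{Continuity} states and proves the continuity theorems. The extremal
inequality is derived in the Appendix.

\section{A large closed network with one bottleneck station: the joint limiting
distribution}\label{Limit}

Fix $t>0$. For $j<k$ put
\[
\oq(t)=1-\Bigl(1-\frac{\mu_k}{p_k}\Bigr)(1-\e^{-p_kt}),\qquad
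\sigma_j=\frac{\mu_j}{\oq(t)},\qquad \rho_j=\frac{p_j}{\sigma_j},\qquad
\theta_j=\sigma_j-p_j.
\]
Thus $\rho_j<1$ and $\theta_j=\sigma_j(1-\rho_j)>0$. The dependence on $t$ is
suppressed. The equilibrium distribution $G_e$ has density $\oG$. We say that
the mean residual life of $G$ is bounded by $M$ if
\begin{equation}\label{mrl}
\oG_e(x)=\int_x^\infty\oG(y)\dd y\le M\,\oG(x),\qquad x\ge0.
\end{equation}
Every $G\in\mathcal{C}_\epsilon$ with $\epsilon\le1/4$ satisfies \eqref{mrl}
with $M=8$. Indeed, $\oG(4)\le1/4$ by Markov's inequality, so \eqref{mem} gives
$\oG(y+4)\le\oG(y)/2$.

Consider the following open system. Each point of a stationary renewal process
with interarrival distribution $G$ is sent to station $j$ with probability
$p_j$. Station $j<k$ has its own Poisson clock of rate $\sigma_j$, and a ring
removes one unit if there is any. Let $A_j$ and $S_j$ count arrivals and rings.
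The stationary queue-lengths are
\begin{equation}\label{loynes}
Q_j=\sup_{x\ge0}\bigl(A_j[-x,0]-S_j[-x,0]\bigr)^+ .
\end{equation}
For $J\subseteq\{1,\ldots,k-1\}$ let $\eta_J$ be the distribution of
$(Q_j)_{j\in J}$. Each station is a $GI/M/1$ queue, so
\begin{equation}\label{marg}
\Prob\{Q_j>n\}=\rho_j\varphi_j^{\,n},\qquad n\ge0,
\end{equation}
where $\varphi_j$ is the unique root in $(0,1)$ of
\begin{equation}\label{root}
z=\frac{p_j\widehat G(\sigma_j-\sigma_jz)}
{1-(1-p_j)\widehat G(\sigma_j-\sigma_jz)}.
\end{equation}
A hat denotes the Laplace--Stieltjes transform. This root is the quantity
$\varphi_j(t)$ of \cite{A09}. The one-station form of the next theorem is
Theorem 3.1 of \cite{A09}. We need the joint form, and prove it by standard
arguments.

\begin{thm}\label{thm0}
Let $G$ be nonlattice and satisfy \eqref{mrl}. Let $Q_j^N(t)$ be the
queue-length of station $j$ in the closed network. Then the distribution of
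$(Q^N_j(t))_{j\in J}$ converges to $\eta_J$ in total variation as $N\to\infty$.
\end{thm}

\begin{proof}
\textit{Localization.} Realize the satellite services by clocks of rates
$N\mu_j$. Then
\[
Q_j^N(w)=\sup_{0\le v\le w}\bigl(A_j^N[v,w]-S_j^N[v,w]\bigr)^+ .
\]
Let $j<k$ and let $T$ be a positive integer. If some $v\le w-T/N$ gives a
positive value, then for some integer $i\in[T,Nw]$
\[
A_j^N[w-(i+1)/N,w]>S_j^N[w-i/N,w].
\]
The right-hand side is Poisson with mean $\mu_ji$. Since the $n$th hub service
lasts at least $\zeta_n/N$, the left-hand side is stochastically at most the
number of points in $[0,i+1]$ sent to $j$ by a renewal process that has a point
at $0$. As $p_j<\mu_j$, Chernoff's inequality makes this event exponentially
unlikely in $i$, uniformly in $N$ and $w$. So the supremum can be restricted to
$v\ge w-T/N$, outside an event whose probability tends to $0$ uniformly as
$T\to\infty$. In particular, the variables $Q_j^N(w)$ are tight.

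\textit{The hub.} Let $D^N(w)$ count the departures from the hub by time $w$.
Let $H^N(w)$ be the content of the hub at the start of the service in progress,
with $H^N(w)=0$ if the hub is idle. The integral $\int_0^wH^N$ lies between the
sums of the first $D^N(w)$ and the first $D^N(w)+1$ variables $\zeta_n$. Since
$H^N\le N$, the law of large numbers gives
$N^{-1}(D^N(w)-\int_0^wH^N)\to0$ locally uniformly. Hence $D^N/N$ and all
$Q_j^N/N$ are tight, with continuous limits.

Let $(d,q_1,\ldots,q_k)$ be a subsequential limit. By the first step, $q_j=0$
for $j<k$. The function $q_k$ is the reflection at zero of $p_kd(w)-\mu_kw$.
Until $1-q_k$ reaches zero, the durations of the hub services tend to zero
uniformly, so $d(w)=\int_0^w(1-q_k)$. These equations have a unique solution,
by the Lipschitz property of reflection and Gronwall's inequality. It is
$1-q_k=\oq$, which stays above $\mu_k/p_k$. Therefore $H^N/N\to\oq$ locally
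uniformly in probability.

\textit{The input near time $t$.} Measure time from $t$ in units of
$1/(N\oq(t))$, so that the clocks have rates $\sigma_j$. Fix $T'>0$. Let
$\zeta_0'$ be the unfinished part, at local time $-T'$, of the variable
$\zeta_n$ then in service, or $0$ if there is none. By \eqref{mrl},
$\E\zeta_0'\le M$. The later service variables $\zeta_1',\zeta_2',\ldots$,
routings and rings are independent of $\zeta'_0$. By the second step, the
departure epochs after $-T'$ differ on bounded intervals from
\[
-T'+\zeta_0'+\zeta_1'+\cdots+\zeta_n',\qquad n\ge0,
\]
by amounts tending to zero in probability. By the renewal theorem for
nonlattice distributions, the latter process converges to the stationary
renewal process as $T'\to\infty$. The convergence is uniform over the tight
family of delays $\zeta_0'$.

So the arrivals and rings in each window $[-T,0]$ converge jointly to those of
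the open system. The suprema restricted to such a window are almost surely
continuous functionals of the limit. With the first step, this gives weak
convergence to \eqref{loynes}. On a countable space, weak convergence implies
convergence in total variation.
\end{proof}

\section{Continuity of the queue-length distributions}\label{Continuity}

\subsection{Statement of the main results}
Define
\begin{equation}\label{c}
c(s)=1+\frac{s-\log(1+s)}{s^2}=1+\int_0^1\frac{x\dd x}{1+sx},\qquad s>0.
\end{equation}
This function decreases from $3/2$ to $1$.

\begin{thm}\label{thm1}
There is an absolute constant $C$ such that, for $0<\epsilon\le1/4$,
$G\in\mathcal{C}_\epsilon$, $t>0$ and $j<k$,
\[
|\varphi_j-\rho_j|\le\epsilon\,p_j(1-\rho_j)
\min\Bigl\{\frac{2}{1-3\epsilon},\ c(\theta_j)+C\epsilon\Bigr\}.
\]
\end{thm}

\begin{thm}\label{thm2}
Fix the routing probabilities, the service rates, $t>0$ and $j<k$. For
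$0<\epsilon\le1/4$ the class $\mathcal{C}_\epsilon$ contains an NWU
distribution $G^+$ and an NBU distribution $G^-$, both absolutely continuous,
whose roots satisfy
\[
\varphi_j^{\pm}-\rho_j=\pm\,c(\theta_j)\,\epsilon\,p_j(1-\rho_j)+O(\epsilon^2),
\qquad\epsilon\to0.
\]
\end{thm}

Thus $c(\theta_j)$ cannot be lowered, even within either of the classes NBU and
NWU.

For the joint distribution, put $\pi_j(n)=(1-\rho_j)\rho_j^n$ for $n\ge0$, and
$\pi_J=\bigotimes_{j\in J}\pi_j$. Let $\|\cdot\|$ be the $\ell^1$ norm of a
signed measure and $\tv(\eta,\pi)=\frac12\|\eta-\pi\|$. Set
\[
\Delta(x)=\oG_e(x)-\oG(x),\qquad
\Delta_*=\sup_{x\ge0}|\Delta(x)|+\int_0^\infty|\Delta(x)|\dd x .
\]

\begin{thm}\label{thm3}
Let $G$ satisfy \eqref{mrl}. Then, for all $t>0$ and
$J\subseteq\{1,\ldots,k-1\}$,
\begin{equation}\label{joint0}
\tv(\eta_J,\pi_J)\le C_M\,\Delta_*\sum_{j\in J}p_j,
\end{equation}
where $C_M$ depends only on $M$. In particular, there is an absolute constant
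$C$ such that for $G\in\mathcal{C}_\epsilon$ with $\epsilon\le1/4$,
\begin{equation}\label{joint}
\tv(\eta_J,\pi_J)\le C\epsilon\sum_{j\in J}p_j .
\end{equation}
\end{thm}

For nonlattice $G$, Theorem \ref{thm0} shows that the left-hand side is the
limit of the distance between the distribution of $(Q_j^N(t))_{j\in J}$ and
$\pi_J$. The order of \eqref{joint} is already attained by one station.

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{thm1},
\[
\tv(\eta_{\{j\}},\pi_j)\le\Bigl(\frac{3}{2\e}+C\epsilon\Bigr)\epsilon\,p_j
\]
with an absolute constant $C$. The number $3/(2\e)$ cannot be replaced by a
smaller absolute constant.
\end{cor}

\subsection{Background derivations and the proofs for one station}
In this subsection $G\in\mathcal{C}_\epsilon$ with $\epsilon\le1/4$, and the
index $j$ is omitted. The letter $C$ denotes absolute constants. The second
moment $r=2\int_0^\infty\oG_e$ is finite by \eqref{mrl}.

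By symmetry, the right-hand side of \eqref{mem} can be replaced by
$\epsilon\,\oG(\max\{x,y\})$. Integration over $y$ gives
\begin{equation}\label{Delta}
|\Delta(x)|\le\epsilon\,[x\oG(x)+\oG_e(x)]
=\epsilon\,\E[\zeta;\zeta>x]\le\epsilon .
\end{equation}
For $s\ge0$ define
\[
\kappa(s)=\frac{\int_0^\infty\e^{-sx}\Delta(x)\dd x}
{\int_0^\infty\e^{-sx}\oG(x)\dd x}.
\]
The mean of the density proportional to $\e^{-sx}\oG(x)$ decreases in $s$, and
equals $r/2$ at $s=0$. So \eqref{Delta} yields
\[
|\kappa(s)|\le\epsilon\,[\,r/2+1+\kappa(s)\,].
\]
Since $\kappa(0)=r/2-1$, the case $s=0$ gives $r\le2/(1-2\epsilon)\le4$.
Consequently
\begin{equation}\label{kap}
-\frac{2\epsilon(1-\epsilon)}{(1-2\epsilon)(1+\epsilon)}\le\kappa(s)
\le\frac{2\epsilon}{1-2\epsilon},
\qquad \Delta_*\le\epsilon(1+r)\le5\epsilon .
\end{equation}
Integration by parts gives
\begin{equation}\label{tr}
1-\widehat G(s)=s\widehat G_e(s),\qquad
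\widehat G(s)=[1+s\kappa(s)]\,\widehat G_e(s).
\end{equation}
Put $s_*=\sigma(1-\varphi)$ and $\kappa_*=\kappa(s_*)$. Equation \eqref{root}
says that $\varphi[1-\widehat G(s_*)]=\rho s_*\widehat G(s_*)$. By \eqref{tr},
this is $\varphi=\rho+p(1-\varphi)\kappa_*$. We obtain the exact relations
\begin{equation}\label{exact}
\varphi-\rho=p(1-\rho)\frac{\kappa_*}{1+p\kappa_*},\qquad
1-\varphi=\frac{1-\rho}{1+p\kappa_*},\qquad
s_*=\frac{\theta}{1+p\kappa_*}.
\end{equation}

We now linearize $\kappa$, assuming that $\epsilon$ is below a sufficiently
small absolute constant. From $\oG_e'=-\oG_e+\Delta$ and \eqref{Delta} we get
$|\oG_e(x)-\e^{-x}|\le\epsilon$. Hence $|\oG(x)-\e^{-x}|\le2\epsilon$, which is
the estimate of Azlarov and Volodin \cite{AV}. Together with \eqref{mem} it
shows that $\oG>0$ everywhere. Let $u(x)=x+\log\oG(x)$. For $0\le x\le1$ and
$y\ge0$ we have $|u(x)|\le C\epsilon$ and
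\begin{equation}\label{add}
|u(x+y)-u(x)-u(y)|\le-\log\Bigl(1-\frac{\epsilon}{\oG(x)}\Bigr)
\le\epsilon(1+C\epsilon)\e^{x}.
\end{equation}
Iteration gives $|u(x)|\le C\epsilon(1+x)$ for all $x$. It follows that
$|\e^{u(x)}-1-u(x)|\le C\epsilon^2\e^{x/2}$.

For $s>0$ put
\[
\beta_s(x)=\frac{\e^{-x}}{s}\bigl[(1+s)^2\e^{-sx}-1\bigr],\qquad
a_s=\frac{\log(1+s)}{s}\in(0,1).
\]
Direct integration shows that
\begin{equation}\label{beta}
\int_0^\infty\beta_s=1,\qquad
\int_0^\infty x\beta_s(x)\dd x=\int_{a_s}^\infty\beta_s=0,\qquad
\int_0^{a_s}\e^x\beta_s(x)\dd x=c(s).
\end{equation}
Also $|\beta_s(x)|\le(2+s)\e^{-(1+s)x}+x\e^{-x}$, so
$\int_0^\infty|\beta_s(x)|\e^{x/2}\dd x\le8$. By \eqref{tr},
$1/\widehat G_e(s)=1+s+s\kappa(s)$, and therefore
\[
\int_0^\infty\beta_s(\e^{u}-1)=\frac{(1+s)^2\widehat G_e(s)-1}{s}-1
=-\frac{(1+s)\kappa(s)}{1+s+s\kappa(s)}.
\]
In view of \eqref{kap}, we conclude that
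\begin{equation}\label{lin}
\Bigl|\kappa(s)+\int_0^\infty\beta_su\Bigr|\le C\epsilon^2
\qquad\text{for all }s>0.
\end{equation}

The sharp coefficient comes from the following lemma, proved in the Appendix.

\begin{lem}\label{lemA}
Let $u$ be right-continuous on $[0,\infty)$, with $u(x)/(1+x)$ bounded. Suppose
that $|u(x+y)-u(x)-u(y)|\le\gamma\e^x$ for $0\le x\le1$ and $y\ge0$. Then
\begin{equation}\label{extremal}
\Bigl|\int_0^\infty\beta_su\Bigr|\le\gamma\,c(s),\qquad s>0.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{kap}, $|\kappa_*|/(1+p\kappa_*)$ is at most $2\epsilon/(1-2\epsilon)$
if $\kappa_*\ge0$, and at most $2\epsilon(1-\epsilon)/(1-3\epsilon)$ otherwise.
So \eqref{exact} gives the first bound.

After enlarging $C$, it is enough to prove the second bound for small
$\epsilon$. Relations \eqref{add}, \eqref{lin} and \eqref{extremal} give
$|\kappa_*|\le\epsilon\,c(s_*)+C\epsilon^2$. By \eqref{c}, $|sc'(s)|\le1/2$,
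and by \eqref{exact}, $|\log(s_*/\theta)|\le C\epsilon$. Hence
$c(s_*)\le c(\theta)+C\epsilon$. Substitution into \eqref{exact} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $a=a_\theta$ and $\gamma=\epsilon(1-3\epsilon)$, and put
\[
\psi(x)=\min\{x/\epsilon,\ \e^x,\ \e^a\},\qquad
F^{\pm}(x)=\exp\{-x\mp\gamma\psi(x)\}.
\]
Since $0\le\gamma\psi'\le1$, the functions $F^\pm$ are tails of absolutely
continuous distributions. As $a<1$, the ratio $\psi(x)/x$ is nonincreasing, so
$\psi$ is subadditive. Thus $F^+$ is NWU and $F^-$ is NBU.

We have $0\le\psi(x+y)-\psi(y)\le\psi(x)$. So $F^\pm(x+y)/F^\pm(y)$ lies
between $\e^{-x}$ and $F^\pm(x)$, and differs from $F^\pm(x)$ by at most
\[
\e^{-x}\bigl(\e^{\gamma\psi(x)}-1\bigr)\le\gamma\e^{3\gamma}<\epsilon .
\]
Let $m=\int_0^\infty F^\pm=1+O(\epsilon)$, and let $G^\pm$ have the tail
$F^\pm(mx)$. Rescaling preserves \eqref{mem} and the classes NBU and NWU, so
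$G^\pm\in\mathcal{C}_\epsilon$.

For these distributions $u(x)=(1-m)x\mp\gamma\psi(mx)$. The bounded function
$\psi(mx)$ equals $\min\{\e^x,\e^a\}+O(\epsilon)$, uniformly outside an
interval of length $O(\epsilon)$. Moreover $s_*=\theta+O(\epsilon)$. By
\eqref{lin} and \eqref{beta}, with constants that may depend on $\theta$,
\[
\kappa_*=\pm\epsilon\int_0^\infty\beta_\theta(x)\min\{\e^x,\e^a\}\dd x
+O(\epsilon^2)=\pm\epsilon\,c(\theta)+O(\epsilon^2).
\]
It remains to apply \eqref{exact}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The two distributions have the same mass at $0$ and a monotone likelihood ratio
on the positive integers. By \eqref{marg}, their distance is
$\rho\max_n|\varphi^n-\rho^n|$. With $z=\max\{\varphi,\rho\}$, this is at most
\[
|\varphi-\rho|\max_n nz^n\le\frac{|\varphi-\rho|}{\e(1-z)}.
\]
Theorem \ref{thm1} and \eqref{exact} now give the bound. For $G^+$ the distance
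is at least $n\rho^n(\varphi^+-\rho)$ for every $n$. Take
$n=\lfloor1/(1-\rho)\rfloor$, divide by $\epsilon p$ and let $\epsilon\to0$.
Then let $\rho\to1$, by taking $t\to0$ and $\mu_j\downarrow p_j$. The limit is
$c(0+)/\e=3/(2\e)$.
\end{proof}

\subsection{Background derivations and the proof for several stations}
From now on only \eqref{mrl} is assumed, so $r\le2M$. The letters
$C,C_1,C_2$ denote positive constants that depend only on $M$, and
$\mathbf{1}_0$ is the unit mass at $0$. The next two lemmas concern one
station. We omit its index and write $\delta=1-\rho$.

Fix a bounded time interval, finitely many arrival epochs in it, and a sequence
$U_1,U_2,\ldots$ of other points of the interval. Let the clock ring at
$U_1,\ldots,U_L$, where $L$ is Poisson with mean $\Lambda>0$. Let $P$ be the
kernel that takes the initial queue-length to the final one. Let $Y$ be the
number of rings that find the station empty when it starts empty, and put
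\[
R=\rho^{Y+1},\qquad V=-\log(1-R)\ge R.
\]

\begin{lem}\label{lemB}
The signed measure $(\pi-\mathbf{1}_0)P$ has norm at most $2\E R$. It has a
density $f$ with respect to $\pi P$, and $\chi=\int f^2\dd(\pi P)$ satisfies
\begin{equation}\label{chi}
\chi\le\frac{\E R}{\delta},\qquad
\chi\le2\E R+\frac{4(\E V^2)^{1/2}}{\delta\sqrt{\Lambda\vee1}}.
\end{equation}
\end{lem}

\begin{proof}
Let $w_l=\Prob\{L=l\}$. When $L=l$ and the station starts empty, let $q_l$ be
the final queue-length, and let $y_l,R_l$ be the values of $Y,R$. An initial
queue-length $z$ then leads to the final queue-length $q_l+(z-y_l)^+$. The
difference $q_l-y_l$ equals the number of arrivals minus $l$, and one more ring
lowers $q_l$ by $0$ or $1$. So each index $l$ is of one of two types:
\[
\text{(I)}\ \ (q_{l+1},y_{l+1})=(q_l,\,y_l+1),\qquad
\text{(II)}\ \ (q_{l+1},y_{l+1})=(q_l-1,\,y_l).
\]
For $i\ge0$ put
\[
\mathsf a_i=\sum_{l:\,q_l=i}w_lR_l,\qquad
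\mathsf b_i=\delta\sum_{l:\,q_l<i}w_l\rho^{\,i-q_l+y_l},\qquad
\mathsf c_i=\sum_{l:\,q_l=i}w_l(1-R_l).
\]
Then $\pi P=\mathsf b+\mathsf c$, $\mathbf{1}_0P=\mathsf a+\mathsf c$ and
$\sum\mathsf a_i=\sum\mathsf b_i=\E R$. This proves the bound on the norm. The
density is $f=(\mathsf b-\mathsf a)/(\mathsf b+\mathsf c)$, with the convention
$0/0=0$, and
\begin{equation}\label{chi0}
\chi\le\E R+\sum_i\frac{\mathsf a_i^2}{\mathsf b_i+\mathsf c_i}.
\end{equation}
By the Cauchy--Schwarz inequality,
$\sum\mathsf a_i^2/\mathsf c_i\le\E[R^2/(1-R)]$. Hence
$\chi\le\E[R/(1-R)]\le\E R/\delta$. This is the first bound in \eqref{chi}, and
it implies the second when $\Lambda<1$.

Let $\Lambda\ge1$. Split $\mathsf a_i=\mathsf a_i'+\mathsf a_i''$ into the
contributions of types (I) and (II). Then
\begin{equation}\label{split}
\frac{\mathsf a_i^2}{\mathsf b_i+\mathsf c_i}\le
\frac{(\mathsf a_i')^2}{\mathsf c_i}+\frac{(\mathsf a_i'')^2}{\mathsf b_i}.
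\end{equation}
We estimate both terms by the Poisson identity
\begin{equation}\label{chen}
\E[(L-\Lambda)h(L)]=\Lambda\,\E[h(L+1)-h(L)].
\end{equation}

\textit{Type (I).} Let $g(y)=\sum_{n>y}\rho^{2n}/(1-\rho^n)$. Since
$1/(1-\rho^m)\le1+1/(m\delta)$ and $1-R\ge\delta$,
\[
g(Y)=\sum_{m\ge2}\frac{R^m}{1-\rho^m}\le\frac{R^2}{1-R}+\frac{V-R}{\delta}
\le\frac V\delta .
\]
The difference $g(y_l)-g(y_{l+1})$ equals $R_l^2/(1-R_l)$ for type (I) and $0$
for type (II). The Cauchy--Schwarz inequality and \eqref{chen} give
\begin{equation}\label{typeI}
\sum_i\frac{(\mathsf a_i')^2}{\mathsf c_i}\le\E[g(y_L)-g(y_{L+1})]
=\E\Bigl[\frac{\Lambda-L}{\Lambda}\,g(Y)\Bigr]
\le\frac{(\E V^2)^{1/2}}{\delta\sqrt\Lambda}.
\end{equation}

\textit{Type (II).} Let $L'$ be Poisson with mean $\rho\Lambda$, and put
$d_l=\E[L'-\rho\Lambda\mid L'>l]$. Apply \eqref{chen} to $L'$, first with
$h(n)=\mathbf{1}\{n>l\}$ and then with $h(n)=(n-l-1)^+$. This gives
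$d_l=\rho\Lambda\,\Prob\{L'=l\}/\Prob\{L'>l\}$ and
\[
\rho\Lambda=\E[(L'-\rho\Lambda)(L'-l-1)\mid L'>l]
\ge d_l\,(d_l+\rho\Lambda-l-1).
\]
The last inequality says that the conditional variance of $L'$ is nonnegative.
Hence
\[
d_l\le(l+1-\rho\Lambda)^++\sqrt\Lambda
\le\delta\Lambda+|l-\Lambda|+2\sqrt\Lambda .
\]
For each $i$ there is at most one $l$ of type (II) with $q_l=i$. For this $l$
we have $\mathsf a_i''=w_lR_l$, and $q_{l'}<i$ exactly when $l'>l$. Thus
\[
\mathsf b_i=\delta\sum_{n\ge1}w_{l+n}\rho^{\,y_l+n}
=\frac{\delta}{\rho}\,w_lR_l\,\frac{\Prob\{L'>l\}}{\Prob\{L'=l\}}
=\frac{\delta\Lambda\,w_lR_l}{d_l}.
\]
It follows that
\begin{equation}\label{typeII}
\sum_i\frac{(\mathsf a_i'')^2}{\mathsf b_i}\le\frac{\E[R\,d_L]}{\delta\Lambda}
\le\E R+\frac{3(\E R^2)^{1/2}}{\delta\sqrt\Lambda}.
\end{equation}
Relations \eqref{chi0}, \eqref{split}, \eqref{typeI} and \eqref{typeII} prove
the lemma.
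\end{proof}

We now let the input be random. A \textit{block} consists of the routing of one
unit, followed by an interval of length $\zeta$ without arrivals. Consider
independent blocks. In the $n$th block, let $I_n$ indicate that the unit joins
our station, and let $B_n$ be the number of rings of its clock. Put
\[
W_n=\sum_{i=1}^n(B_i-I_i),\quad Y_n=\max_{0\le i\le n}W_i,\quad
R_{(n)}=\rho^{Y_n+1},\quad V_{(n)}=-\log(1-R_{(n)}).
\]
Then $Y_n$ is the number of rings in the first $n$ blocks that find the station
empty, if it starts empty. The walk $W_n$ has drift $\theta=\sigma\delta$.

\begin{lem}\label{lemC}
We have
\begin{equation}\label{sumR}
\sum_{n\ge0}\E R_{(n)}\le\frac{\rho}{\theta}\Bigl(\frac1\delta+M\sigma\Bigr).
\end{equation}
If $\rho>1/2$ and $\omega=p\delta^2$, then
\begin{equation}\label{sumV}
\E V_{(n)}^2\le C(\omega n)^{-1/2}\e^{-\omega n/C_1},\qquad n\ge1.
\end{equation}
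\end{lem}

\begin{proof}
Let $\Gamma_i$, $i\ge1$, be the time of the $i$th ring of a clock of rate
$\sigma$. By \eqref{mrl},
\[
\E(B_1-i)^+=\sigma\,\E\oG_e(\Gamma_i)\le M\sigma\,\E\oG(\Gamma_i)
=M\sigma\,\Prob\{B_1\ge i\}.
\]
For an integer $y\ge0$ let $\tau=\min\{n:W_n>y\}$. On $\{\tau\ge n\}$,
condition on the first $n-1$ blocks and on $I_n$, and use the last inequality
with $i=y+1-W_{n-1}+I_n$. Summation over $n$ gives $\E W_\tau\le y+1+M\sigma$.
By Wald's identity,
\[
\sum_{n\ge0}\Prob\{Y_n\le y\}=\E\tau\le\frac{y+1+M\sigma}{\theta}.
\]
So, for every nonincreasing function $h$ that tends to $0$, summation by parts
gives
\begin{equation}\label{green}
\sum_{n\ge0}\E h(Y_n)\le\frac1\theta\Bigl(\sum_{y\ge0}h(y)+M\sigma h(0)\Bigr).
\end{equation}
The choice $h(y)=\rho^{y+1}$ proves \eqref{sumR}.

Let $\rho>1/2$, so that $p<\sigma<2p\le2$. Take $h(y)=v^3+v^4$ with
$v=-\log(1-\rho^{y+1})$. We have $\rho\le\e^{-\delta}$, and the third and
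fourth powers of $-\log(1-\e^{-x})$ are decreasing and integrable on
$(0,\infty)$. Hence $\sum_yh(y)\le C/\delta$. Since $h(Y_n)$ is nonincreasing
in $n$, \eqref{green} gives
\begin{equation}\label{small}
\E\bigl[V_{(n)}^3+V_{(n)}^4\bigr]\le\frac{C}{\omega n}.
\end{equation}
Next, $W_1\ge-1$ and $\E W_1^2\le\sigma+\sigma^2r+p\le C_2p$, where we take
$C_2\ge1$. Put $z=\delta/(2C_2)$. The inequality $\e^x\le1+x+x^2$ for $x\le1$
gives
\[
\E\e^{-zW_1}\le1-z\theta+z^2C_2p\le1-\frac{\omega}{4C_2}.
\]
As $R_{(n)}\le\e^{-zY_n}\le\e^{-zW_n}$, we get
$\E R_{(n)}\le\e^{-\omega n/(4C_2)}$. Finally, $1-\e^{-v}\ge v/(1+v)$ implies
$V_{(n)}^4\le R_{(n)}(V_{(n)}^3+V_{(n)}^4)$. Taking square roots and applying
the Cauchy--Schwarz inequality and \eqref{small}, we obtain \eqref{sumV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
\textit{A series for the error.} We use two kernels on $\mathbb{Z}_+^J$. The
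kernel $A$ adds one unit to station $j\in J$ with probability $p_j$, and
otherwise does nothing. The kernel $D_x$ runs the clocks for time $x$ without
arrivals. Put
\[
K=\int_0^\infty AD_x\dd G(x),\qquad K_e=\int_0^\infty AD_x\dd G_e(x).
\]
At each station $W_n\to\infty$, so the initial state is forgotten. Reversing
the order of the blocks shows that $\pi_JK^n$ converges in total variation to
the distribution $\nu$ of the vector of all-time maxima of the walks $-W_n$.
The age of a stationary renewal process has distribution $G_e$ and is
independent of the earlier intervals. So \eqref{loynes} gives $\eta_J=\nu K_e$.

Under $\pi_j$, the probability that at least $i\ge1$ units remain after time
$x$ is $\rho_j^i\e^{-\theta_jx}$. Therefore
\begin{equation}\label{Pi}
\Pi(x):=\pi_JD_x=\bigotimes_{j\in J}
\bigl[\mathbf{1}_0+\e^{-\theta_jx}(\pi_j-\mathbf{1}_0)\bigr].
\end{equation}
Adding one unit changes $\pi_j$ by $(\theta_j/p_j)(\pi_j-\mathbf{1}_0)$. Hence
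$\pi_JA=\Pi(0)-\Pi'(0)$, and $\pi_JAD_x=\Pi(x)-\Pi'(x)$. Integration by parts
now gives
\begin{align*}
\pi_JK-\pi_J&=\int_0^\infty\Pi'\dd(G_e-G)=\int_0^\infty\Pi''(x)\Delta(x)\dd x,\\
\pi_JK_e-\pi_J&=\int_0^\infty\Pi'(x)\Delta(x)\dd x .
\end{align*}
Here $\|\Pi'(x)\|\le2\sum_J\rho_j\theta_j\le2\sum_Jp_j$ and
$\Pi''(x)=\Pi''(0)D_x$. Since $\nu-\pi_J=\sum_{n\ge0}(\pi_JK-\pi_J)K^n$, we
arrive at
\begin{equation}\label{series}
\|\eta_J-\pi_J\|\le2\Delta_*\sum_{j\in J}p_j+
\int_0^\infty|\Delta(x)|\sum_{n\ge0}\|\Pi''(0)D_xK^n\|\dd x .
\end{equation}

\textit{Reduction to single stations.} The kernel $D_xK^n$ describes an
interval of length $x$ followed by $n$ blocks. Its total length is $x+T_n$,
where $T_n=\zeta_1+\cdots+\zeta_n$. Generate the rings of station $j$ as the
first $L_j$ terms of a sequence of independent uniform points of this interval.
Given the block lengths, the $L_j$ are independent Poisson variables with means
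$\Lambda_j=\sigma_j(x+T_n)$.

Condition on the block lengths, the routings and all the uniform sequences, but
not on the $L_j$. The conditional kernel is a product $\bigotimes_JP_j$ of
kernels of the kind considered in Lemma \ref{lemB}. Let $f_j$ and $\chi_j$ be
the corresponding quantities. By \eqref{Pi}, the measure
$\Pi''(0)\bigotimes_JP_j$ has the density
\[
\sum_{j}\theta_j^2f_j+\sum_{i\ne j}\theta_i\theta_jf_if_j
\]
with respect to $\bigotimes_J\pi_jP_j$. Under this product measure the $f_j$
are independent and have mean zero. So the second sum has second moment
\[
2\sum_{i\ne j}\theta_i^2\theta_j^2\chi_i\chi_j
\le2\Bigl(\sum_j\theta_j^2\chi_j\Bigr)^2 .
\]
Removing the conditioning, we obtain
\begin{equation}\label{reduce}
\|\Pi''(0)D_xK^n\|\le\sum_{j\in J}\theta_j^2
\bigl(2\E R^{j}+\sqrt2\,\E\chi_j\bigr),
\end{equation}
where $R^j$ is the variable $R$ of Lemma \ref{lemB} for station $j$.

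\textit{Summation.} Fix $j$ and omit it. We must show that its term in
\eqref{reduce} contributes at most $C\Delta_*p$ to \eqref{series}. The variable
$Y$ is the sum of $Y_n$ and an independent Poisson variable with mean
$\sigma x$. Thus
\[
\E R=\e^{-\theta x}\E R_{(n)},\qquad V\le V_{(n)},\qquad\Lambda\ge pT_n .
\]
Use the first bound of \eqref{chi} if $\rho\le1/2$. Otherwise use the second,
followed by the Cauchy--Schwarz inequality. In both cases
\[
\E\chi\le2\E R+4b_n\mathbf{1}\{\rho>1/2\},\qquad
b_n=\frac1\delta\Bigl(\E V_{(n)}^2\ \E\frac1{pT_n\vee1}\Bigr)^{1/2}.
\]
We have
$\int_0^\infty|\Delta(x)|\e^{-\theta x}\dd x\le\Delta_*\min\{1,1/\theta\}$. So
\eqref{sumR} gives
\[
\theta^2\int_0^\infty|\Delta(x)|\sum_{n\ge0}\E R\dd x
\le\Delta_*\Bigl(\frac{\rho\theta}{\delta}+M\rho\sigma\Bigr)=(1+M)\Delta_*p .
\]
It remains to prove that $\theta^2\sum_nb_n\le Cp$ when $\rho>1/2$. We have
$b_0=\delta^{-1}\log(1/\delta)\le1/\omega$. For $n\ge1$, Chebyshev's inequality
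gives
\[
\E\frac1{pT_n\vee1}\le\frac2{pn}+\Prob\{T_n<n/2\}\le\frac{C}{pn}.
\]
By \eqref{sumV}, $b_n\le C(\omega n)^{-3/4}\e^{-\omega n/(2C_1)}$. Comparison
with an integral yields $\sum_{n\ge0}b_n\le C/\omega$. Since
$\theta^2=\sigma^2\delta^2\le4p\omega$, this proves \eqref{joint0}.

Finally, for $G\in\mathcal{C}_\epsilon$ with $\epsilon\le1/4$ we can take
$M=8$, and $\Delta_*\le5\epsilon$ by \eqref{kap}. This gives \eqref{joint}.
\end{proof}

\section*{Appendix: Derivation of inequality (\ref{extremal})}

Write $a=a_s$ and $\beta=\beta_s$. Let
\[
v(x)=\sup_{y\ge0}\,[u(x+y)-u(y)].
\]
This function is subadditive. It is measurable, because the supremum can be
taken over rational $y$. On $[0,1]$ we have $v(x)\le u(x)+\gamma\e^x$, and
everywhere $v(x)\ge u(x)-u(0)$. So $v$ is locally bounded. We shall prove that
\begin{equation}\tag{A.1}\label{A1}
-\int_a^\infty\beta u\le\int_0^a\beta v .
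\end{equation}
Since $\beta>0$ on $[0,a]$, relations \eqref{A1} and \eqref{beta} give
\[
-\int_0^\infty\beta u\le\int_0^a\beta\,(v-u)\le\gamma\,c(s).
\]
The same argument applied to $-u$ then yields \eqref{extremal}.

Adding a multiple of $x$ to $u$ adds the same function to $v$. As
$\int_0^\infty x\beta(x)\dd x=0$, this changes the two sides of \eqref{A1}
equally. So we may assume that $\int_0^av=0$. Put
$Z(\ell)=2\ell^{-2}\int_0^\ell v$. Integrating the inequality
$v(\ell)\le v(x)+v(\ell-x)$ over $x\in[0,\ell]$ gives
\[
v(\ell)\le\ell Z(\ell).
\]
Hence $Z'(\ell)=2\ell^{-2}[v(\ell)-\ell Z(\ell)]\le0$ almost everywhere. Since
$Z(a)=0$, we have $Z\ge0$ on $(0,a]$ and $Z\le0$ on $[a,\infty)$.

The function $\beta$ is the derivative of
\[
w(x)=\frac{\e^{-x}}{s}\bigl[1-(1+s)\e^{-sx}\bigr].
\]
This function vanishes at $a$, increases on $[a,2a]$, and decreases to $0$ on
$[2a,\infty)$. It takes each value $h\in(0,w(2a))$ at two points
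$y\in(a,2a)$ and $y+\ell\in(2a,\infty)$. The map $h\mapsto\ell$ is a smooth
decreasing bijection onto $(0,\infty)$, and
\[
\alpha(\ell):=\Bigl|\frac{\mathrm{d}h}{\mathrm{d}\ell}\Bigr|
=\Bigl(\frac1{\beta(y)}+\frac1{|\beta(y+\ell)|}\Bigr)^{-1}
\le\frac{\beta(y)-\beta(y+\ell)}4 .
\]
Substitute $h=w(x)$ on each of the two intervals, and then pass to the variable
$\ell$. With $y=y(\ell)$, we obtain
\begin{equation}\tag{A.2}\label{A2}
-\int_a^\infty\beta u=\int_0^\infty[u(y+\ell)-u(y)]\,\alpha(\ell)\dd\ell
\le\int_0^a\ell Z(\ell)\,\alpha(\ell)\dd\ell .
\end{equation}
Differentiation shows that $\beta$ is decreasing on $[0,3a]$ and convex on
$[0,4a]$. For $\ell\le a$ we have $\ell\le y<y+\ell\le3a$. Therefore
\[
\alpha(\ell)\le-\frac{\ell\beta'(y)}4\le-\frac{\ell\beta'(\ell)}4
\le-\frac{\ell\beta'(\ell)}2 .
\]
As $Z\ge0$ on $(0,a]$, the right-hand side of \eqref{A2} is at most
\[
-\int_0^a\beta'(\ell)\Bigl(\int_0^\ell v\Bigr)\dd\ell=\int_0^a\beta v,
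\]
where the boundary term vanishes because $\int_0^av=0$. This proves \eqref{A1}
and Lemma \ref{lemA}.

\end{document}
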